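# Principal Axes of the Training Manifold: A Localization Transition in Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training trajectories of neural networks, and of linear models fitted to sloppy data, are summarized well by a few principal components. Existing theory bounds the variance that these components explain. We ask what an individual component describes: all of training, or only one stage of it. For linear regression trained to convergence, with a Gaussian teacher and $n$ input eigenvalues $\lambda_i=e^{-(i-1)c}$, we prove that the answer changes at $c\approx n^{-1/2}$, up to logarithmic factors. For steeper spectra the principal axes are Anderson localized. On average, an axis is then active for at most $(1+o(1))\pi^2/(2c)$ of the $nc$ e-folds of training time. If the input eigenvalues fluctuate with a suitable level repulsion, the problem becomes exactly solvable. There we obtain a sum rule that gives the localization length with its constant, exponential localization of every axis on $O(c^{-2})$ modes and, for one ensemble, the joint law of all PCA eigenvalues.

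## I. Introduction

Deep networks explore a low-dimensional "training manifold" in prediction space [1]. Mao, Griniasty, Sun, Transtrum, Sethna and Chaudhari [2] analyzed this phenomenon in linear models by bounding the eigenvalues of the principal component analysis (PCA) matrix of the trajectories. A picture of the manifold, however, is drawn in the *eigenvectors* of this matrix. This paper studies those eigenvectors, using ideas from four lines of work.

**Principal axes.** PCA of a high-dimensional random walk returns sinusoids that extend over the whole walk [3]. One might expect the same here, because a geometric spectrum makes linear training look alike at all time scales. But the teacher loads each input mode by a random amount. We show that this randomness can confine each axis to one stage of training.

**Anderson localization.** For a geometric spectrum, the PCA matrix is a finite version of the random Kronig–Penney–Hankel operator of Pastur and Pushnitski [4]. They proved localization for large period, which here means large $c$. Sloppy data have small $c$. Our concern is the size of the localization length in that regime.

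**Band matrices.** The PCA matrix has effective bandwidth $1/c$. Band matrices with independent entries have a transition at bandwidth $\sqrt n$. This was predicted in [5] and recently proved [6, 7]. Those results do not apply here, since all our entries are built from only $n$ random numbers.

**Duality.** The PCA matrix is a weighted Cauchy matrix, and the spectral map of such matrices is an involution [8]. This is closely related to Ruijsenaars' action-angle duality [9], which Bogomolny, Giraud and Schmit [10] used to compute eigenvalue densities of random Lax matrices. We use their change of variables to study eigenvectors. A link between localization and thermodynamics is also known for the tridiagonal Toda Lax matrix, through the Thouless relation [11].

### A. Contributions of this manuscript

The main quantity is the mean number $\Lambda$ of e-folds of training time during which a principal axis is active. All of training takes $L=nc$ e-folds.

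- For the geometric spectrum of [2], $\Lambda$ equals $\min\{nc,1/c\}$ up to a factor $O(\ln^2n)$, and $\Lambda\le(1+o(1))\pi^2/(2c)$ (Theorem 1).
- For an ensemble of sloppy spectra, every axis is exponentially localized on $O(c^{-2})$ modes (Theorem 2).
- In that ensemble, an exact sum rule removes the logarithm and determines the constant in the localized phase (Theorem 3).
- For one confining potential, the joint density of the PCA eigenvalues is explicit (Theorem 4).

To our knowledge, neither the transition nor the localization length was previously known for these matrices. All proofs are in the Appendix.

## II. Principal axes for linear regression

### A. Data, teacher, and training

Let $K=XX^\top/n$ be the input correlation matrix, with eigenvalues $\lambda_1>\dots>\lambda_n>0$. We work in its eigenbasis and write
$$\theta_i=\ln\lambda_i,\qquad d_{ik}=\theta_i-\theta_k .$$
We use the model of [2] in the limit of small steps and long training.

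1. **Teacher.** The targets are $y=Xw^*$ with $w^*\sim N(0,\sigma_*^2I)$. In units where $n\sigma_*^2=1$, this means $y_i=\sqrt{\lambda_i}\,g_i$ with independent standard Gaussians $g_i$. Put $u_i=g_i^2/2$.
2. **Training.** The residual follows the gradient flow $\dot r=-Kr$ up to a time $T\to\infty$.
3. **Initialization.** The initial weights are drawn from $N(0,\sigma_w^2I)$.

The PCA matrix $P(T)$ of [2] then satisfies $TP(T)\to P+\frac{\sigma_w^2}{2\sigma_*^2}I$, where
$$
P=\int_0^\infty r(t)r(t)^\top dt,\quad r(t)=-e^{-tK}y,\quad P_{ik}=\frac{g_ig_k}{2\cosh(d_{ik}/2)}. \tag{1}
$$
The principal axes therefore do not depend on $\sigma_w$.

### B. The extent of a principal axis

Let $p_1>\dots>p_n>0$ be the eigenvalues of $P$, which are simple by Lemma 2 below. Let $\psi_j$ be the unit eigenvectors. The loadings $m_{ij}=\psi_j(i)^2$ form a probability distribution over the modes $i$, and
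$$\sum_jp_jm_{ij}=P_{ii}=u_i. \tag{2}$$
For a function $F$, write $\bar F_j=\sum_im_{ij}F(\theta_i)$. In particular, $\bar\theta_j$ is the center of axis $j$. Define the extent of an axis, and its variance-weighted mean, by
$$
\ell_j=\sum_{i,k}m_{ij}m_{kj}|d_{ik}|,\qquad \Lambda=\frac{\mathbb E\sum_jp_j\ell_j}{\mathbb E\sum_jp_j}=\frac2n\,\mathbb E\sum_jp_j\ell_j .
$$

The coordinate of the trajectory along axis $j$, normalized in $L^2(dt)$, is $\zeta_j(t)=\psi_j^\top r(t)/\sqrt{p_j}$. Its duration in e-folds is
$$\tau_j=\iint\zeta_j(t)^2\zeta_j(t')^2\,|\ln t-\ln t'|\,dt\,dt'.$$
Extent and duration agree on average.

**Lemma 1.** *There is an absolute constant $C$ such that, for every spectrum and teacher, $\sum_jp_j|\tau_j-\ell_j|\le C\sum_jp_j$.*

Suppose for comparison that the spectrum is geometric and all $g_i^2=1$. By reflection symmetry, every axis is centered in the middle of the spectrum, and the mean extent is of order $nc$. Any localization must therefore come from the teacher's fluctuations.

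### C. Exchanging the data and the PCA matrix

The matrix $P$ solves $KP+PK=yy^\top$. This equation is symmetric in $K$ and $P$, so training on data with correlation matrix $P$ and the same targets would produce the PCA matrix $K$. Set
$$
s_j=\ln(\psi_j^\top K\psi_j),\qquad \Delta(\lambda)=\prod_{i<k}\frac{|\lambda_i-\lambda_k|}{\lambda_i+\lambda_k}.
$$

**Lemma 2.**

*(a) The map $(\theta,\ln u)\mapsto(\ln p,s)$ is a smooth, volume-preserving involution of $\{\theta_1>\dots>\theta_n\}\times\mathbb R^n$.*

*(b) If $\theta$ has density $\Delta(\lambda)G(\theta)$ and is independent of $g$, then $(\ln p,s)$ has density $G(\theta(p,s))\prod_j\sqrt{p_j/\pi}\,e^{-p_j}$.*

*(c) In the coordinates $(p,s)$ we have $\partial\theta_i/\partial s_j=m_{ij}$. For smooth $F$,*
$$
\frac{\partial\bar F_j}{\partial s_j}=\sum_{i,k}m_{ij}m_{kj}\frac{F(\theta_i)-F(\theta_k)}2\coth\frac{d_{ik}}2, \tag{3}
$$
*where the term $i=k$ is read as $m_{ij}^2F'(\theta_i)$.*

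Part (a) is essentially known [8, 9], and we include a short proof. Taking $F(\theta)=\theta$ in (3) gives the observation behind our results:
$$
h_j:=\frac{\partial\bar\theta_j}{\partial s_j}\quad\text{satisfies}\quad\frac{\ell_j}2\le h_j\le\frac{\ell_j}2+1. \tag{4}
$$
Increasing $s_j$ leaves all PCA eigenvalues fixed and slides axis $j$ along the input spectrum, at a speed of about half its extent. The mean speed can be computed by integration by parts.

### D. The localization transition

**Theorem 1.** *Let $\lambda_i=e^{-(i-1)c}$, and let $n\to\infty$ with $(\ln n)^3/n\le c\le(\ln n)^{-20}$. There is an absolute constant $a>0$ such that, for large $n$,*
$$
\frac{a}{\ln^2n}\min\Big\{nc,\frac1c\Big\}\;\le\;\Lambda\;\le\;\min\Big\{nc,\;(1+o(1))\frac{\pi^2}{2c}\Big\}.
$$

**Phase diagram.** The control parameter is $nc^2$. When $nc^2\le1$, the axes extend over all of training, up to the logarithmic factor. When $nc^2\to\infty$, asymptotically all the variance lies in axes that occupy a vanishing fraction of training on the logarithmic time scale. An extent of $1/c$ e-folds corresponds to $1/c^2$ input modes.

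## III. Exactly solvable variants

**Fluctuating spectra.** Measured eigenvalues are not exactly equally spaced on the logarithmic scale. We now draw them, independently of $g$, from the density
$$
\frac1Z\prod_{i<k}\Big|\tanh\frac{d_{ik}}2\Big|\;\prod_ie^{-V(\theta_i)}. \tag{5}
$$
The first product is $\Delta(\lambda)$. It gives nearby eigenvalues the linear repulsion of real symmetric matrices, and it barely couples eigenvalues of very different sizes.

Fix a concave $C^2$ function $\varphi$ with $|\varphi'|\le A$, whose positive part $\rho=\varphi_+$ has integral one. Take
$$
V(\theta)=-\frac{\pi^2}{2c}\,\varphi\Big(\frac{\theta}{nc}\Big),\qquad \xi=\frac{\pi^2A}{2c^2},
$$
so that $|V'|\le\xi/n$. The next lemma shows that the spectrum has local slope $c/\rho$.

**Lemma 3.** *Let $c\to0$ and $nc\to\infty$. For every continuous $F$ of at most linear growth, $\frac1n\sum_iF(\theta_i/nc)\to\int F\rho$ in $L^1$.*

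For example, if $\varphi=1$ on an interval of length $1-\epsilon$, then the slope is $c$ on all but a fraction $\epsilon$ of the spectrum.

**Exponential localization.** The following bound holds for every axis, including the leading ones, and for all $n$ and $c$.

**Theorem 2.** *Fix $j$, an integer $k\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, there is a set $I$ of at most $k$ consecutive modes such that*
$$\sum_{i\notin I}m_{ij}\le2e^{-\delta k/\xi}.$$

**A sum rule.** Define a statistic of the input spectrum alone,
$$R=1+\frac1n\,\mathbb E\sum_{i<k}\frac{d_{ik}}{\sinh d_{ik}}.$$
If (5) is viewed as a gas, $R$ is the virial expression for its pressure divided by its density.

**Theorem 3.** *For all $n$ and $c$,*
$$
\frac2n\,\mathbb E\sum_jp_j\sum_{i,k}m_{ij}m_{kj}\,\frac{d_{ik}}2\Big[\coth\frac{d_{ik}}2+V'(\theta_i)-V'(\theta_k)\Big]=R, \tag{6}
$$
*where $x\coth x=1$ at $x=0$. Consequently*
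$$\frac{2(R-1)}{1+2\xi/n}\le\Lambda\le2R. \tag{7}$$
*If $c\to0$ and $nc\to\infty$, then $\Lambda\asymp\min\{nc,1/c\}$, with constants depending only on $\varphi$. If also $nc^2\to\infty$, then*
$$\Lambda=(1+o(1))\,\frac{\pi^2}{2c}\int\rho^2 .$$

In the example above, $1-\epsilon\le\int\rho^2\le1$. These ensembles therefore come arbitrarily close to the constant $\pi^2/2$ of Theorem 1.

**The joint law of the PCA eigenvalues.** With a different potential, the dual density factorizes.

**Theorem 4.** *Take $V(\theta)=e^\theta-b\theta$ in (5), with $b>0$. The eigenvalues of $P$ have joint density proportional to*
$$\prod_{j<l}\Big|\frac{p_j-p_l}{p_j+p_l}\Big|^{2b}\;\prod_jp_j^{-1/2}e^{-p_j}.$$
*The numbers $\psi_j^\top K\psi_j$ are independent $\mathrm{Gamma}(b)$ variables, and they are independent of $p$.*

The PCA spectrum thus has Dyson index $2b$, although all the matrices are real. Decreasing $b$ lets the input eigenvalues spread over more decades and weakens the repulsion between the PCA eigenvalues.

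## IV. Discussion

**Reading pictures of training.** A low-dimensional picture shows the global course of training only if the run is short compared with the localization length. For $c=0.1$, the length $\pi^2/(2c)$ is about 50 e-folds, far longer than any practical run. This is consistent with the smooth global arcs seen in [1]. Localization should be observable for slopes of order one, where Theorem 2 and (7) still hold.

**Comparison with weak-disorder theory.** The following check is heuristic and is not used in any proof. For the geometric spectrum, a wave of frequency $k$ in $\ln t$ has PCA eigenvalue $(\pi/c)\operatorname{sech}\pi k$. Its Born backscattering length is $\pi^2\tanh^2(\pi k)/(2c)$. Gogolin's localization profile [12] has first absolute moment equal to twice this length. Averaging with the variance weight $\operatorname{sech}\pi k$ gives $\pi^2/(2c)$, the constant found above.

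**What is not proved.** For the exactly geometric spectrum, our lower bound loses a factor $\ln^2n$. We expect the upper bound to be an asymptotic equality when $nc^2\to\infty$. We have also not treated finite step sizes or early stopping. In the latter case we expect $\ln T$ to replace $nc$.

## Appendix: Proofs

### Proof of Lemma 1

Let $S_x$ be the projection on the modes with $\theta_i>x$, and let $\chi_x(t)=\mathbf 1\{-\ln t>x\}$. Since $P\psi_j=p_j\psi_j$,
$$
p_j\Big(\int\chi_x\zeta_j^2\,dt-\psi_j^\top S_x\psi_j\Big)=\int(\psi_j^\top r)\,\psi_j^\top(\chi_x-S_x)r\,dt .
$$
Let $W_j$ be the integral over $x$ of the absolute value of the bracket. It is the Wasserstein-1 distance between $\sum_im_{ij}\delta_{\theta_i}$ and the law of $-\ln t$ under $\zeta_j^2dt$. Hence $|\tau_j-\ell_j|\le2W_j$. Cauchy–Schwarz in $j$ gives
$$\sum_jp_jW_j\le\iint|r|\,|(\chi_x-S_x)r|\,dx\,dt.$$

The $i$th coordinate of $(\chi_x-S_x)r$ vanishes unless $x$ lies between $-\ln t$ and $\theta_i$. Apply Cauchy–Schwarz with the weight $1+(x+\ln t)^2$, and put $v_i=|\ln(\lambda_it)|$. The double integral is at most
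$$
(\pi\operatorname{tr}P)^{1/2}\Big(\sum_i\int r_i^2\,(v_i+v_i^3/3)\,dt\Big)^{1/2}.
$$
Since $r_i^2=2u_i\lambda_ie^{-2\lambda_it}$, the $i$th integral is an absolute constant times $u_i$. Finally, $\sum_iu_i=\operatorname{tr}P$. ∎

### Proof of Lemma 2

(a) Let $\Omega$ be the set of pairs $(K,y)$ with $K\succ0$ and $y$ cyclic for $K$. Cyclicity means that $K$ has simple spectrum and that $y$ has no zero coordinate in its eigenbasis. It is equivalent to $P\succ0$.

For $P\succ0$, the equation $KP+PK=yy^\top$ has the unique solution $K=\int_0^\infty e^{-tP}yy^\top e^{-tP}dt$. As $K\succ0$, the vector $y$ is cyclic for $P$. Thus $(K,y)\mapsto(P,y)$ is a smooth involution of $\Omega$, and it induces the stated map.

Let $\mathcal A_K(Y)=KY+YK$ act on symmetric matrices, so that $\det\mathcal A_K=\prod_{i\le k}(\lambda_i+\lambda_k)$. At fixed $y$ we have $\mathcal A_K(dP)=-\mathcal A_P(dK)$. The measure $dK\,dy/\det\mathcal A_K$ is therefore invariant.

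The eigenvalue Jacobian of $dK$ is a constant times $\prod_{i<k}|\lambda_i-\lambda_k|$. So the image of this measure in the variables $(\theta,\ln u)$ has density proportional to $\Delta(\lambda)\prod_i|y_i|$. Cauchy's determinant formula gives
$$\det P=\Delta(\lambda)^2\prod_iu_i. \tag{8}$$
Since $y_i^2=2\lambda_iu_i$, the density is proportional to $(\det K\det P)^{1/2}$. This function is itself invariant, so Lebesgue measure is invariant too.

(b) The variable $\ln u_i$ has density $\sqrt{u_i/\pi}\,e^{-u_i}$. Use (a), (8) and $\sum u_i=\sum p_j$.

(c) In the eigenbasis of $P$, with signs chosen so that $\psi_j^\top y>0$,
$$K_{jl}=e^{(s_j+s_l)/2}\,\frac{2\sqrt{p_jp_l}}{p_j+p_l}.$$
Hence $\partial_{s_j}K=\frac12(e_je_j^\top K+Ke_je_j^\top)$. In the eigenbasis of $K$, this matrix has entries $\frac12(\lambda_i+\lambda_k)\psi_j(i)\psi_j(k)$. Its diagonal gives $\partial_{s_j}\theta_i=m_{ij}$.

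The derivative of $F(\ln K)$ is obtained by multiplying these entries by the divided differences $(F(\theta_i)-F(\theta_k))/(\lambda_i-\lambda_k)$. Since $\bar F_j=F(\ln K)_{jj}$, this gives (3). ∎

### Proof of Theorem 1: upper bound

Rescaling $K$ does not change (1), so take $\theta_i=L/2-(i-\frac12)c$ with $L=nc$. The bound $\Lambda\le L$ is immediate. Below, $C$ denotes absolute constants.

Let $f_\theta(t)=(2e^\theta)^{1/2}\exp(-e^\theta t)$. This is a unit vector in $L^2(0,\infty)$, and we write $\Pi_\theta$ for the projection on it. The matrix $P$ is the Gram matrix of the functions $r_i=\pm\sqrt{u_i}f_{\theta_i}$. Put
$$H=\sum_iu_i\Pi_{\theta_i},\qquad H_1=\sum_iu_i\theta_i\Pi_{\theta_i}.$$
The nonzero eigenpairs of $H$ are $(p_j,\zeta_j)$, and
$$p_jm_{ij}=u_i\langle\zeta_j,\Pi_{\theta_i}\zeta_j\rangle,\qquad p_j\bar\theta_j=\langle\zeta_j,H_1\zeta_j\rangle .$$

The flow in (4) moves the $\theta_i$, which are now fixed. We will imitate this motion by changing the random weights $u_i$.

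**Step 1: removing close eigenvalues.** Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ below $1$ and to $1$ above $2$. With $p_0=\infty$ and $p_{n+1}=0$, set
$$\chi_j=\chi\big(n^6(p_{j-1}-p_j)\big)\,\chi\big(n^6(p_j-p_{j+1})\big).$$
We claim that
$$\mathbb E\sum_jp_j(1-\chi_j)\le C. \tag{9}$$

We follow the argument of [13]. Let $N_I$ count the $p_j$ in an interval $I$, and let $|I|_*=\int_Idp/p$. Increasing $u_i$ is a positive rank-one perturbation of $H$, so the $p_j$ sweep non-overlapping ranges. Also $\partial\ln p_j/\partial\ln u_i=m_{ij}$, and $\ln u_i$ has density less than one. Averaging over $u_i$ alone therefore gives
$$\mathbb E_{u_i}\sum_{j:\,p_j\in I}m_{ij}\le|I|_*.$$
Summing over $i$ gives $\mathbb EN_I\le n|I|_*$. Replacing $u_i$ by an independent copy produces a count $N_I^{(i)}\ge N_I-1$. Hence
$$\mathbb E\,N_I(N_I-1)\le\sum_i\mathbb E\Big[N_I^{(i)}\sum_{j:\,p_j\in I}m_{ij}\Big]\le(n|I|_*)^2 .$$

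Cover $[1/(2n),n]$ by $O(n^7)$ intervals of length $4n^{-6}$ that overlap by half. Each has $|I|_*\le8n^{-5}$. So two eigenvalues in this range lie within $2n^{-6}$ of each other with probability $O(1/n)$. Eigenvalues below $1/n$ sum to at most one, and $\mathbb E[\operatorname{tr}P;\operatorname{tr}P>n]=o(1)$. This proves (9).

**Step 2: an identity at a fixed spectrum.** Define
$$
\Psi(x)=\sum_j\chi_j\bar\theta_j\langle\zeta_j,\Pi_x\zeta_j\rangle,\qquad B_i=\mathbb E[u_i\Psi(\theta_i)]=\mathbb E\sum_jp_j\chi_jm_{ij}\bar\theta_j .
$$
Then $|\Psi|\le L/2$ and $|B_i|\le L/4$.

Let $\partial$ be a derivative in any of the parameters $\theta,u$, at fixed $x$. First-order perturbation theory gives $\partial p_j=\langle\zeta_j,\partial H\zeta_j\rangle$ and $\partial\zeta_j=(p_j-H)^{+}\,\partial H\zeta_j$, where $+$ denotes the pseudo-inverse. On the support of $\chi_j$, both $1/p_j$ and $\|(p_j-H)^+\|$ are at most $n^6$. Therefore
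$$\partial\Psi(x)=\mathcal D_x(\partial H,\partial H_1),\qquad\|\mathcal D_x\|\le Cn^{14}(1+\operatorname{tr}P), \tag{10}$$
for a linear functional $\mathcal D_x$ that does not depend on which parameter is varied. In particular, $B_i$ is $C^1$ in $\theta$ near the geometric spectrum.

Apply Lemma 2(b) with a smooth $G$ supported in a small neighborhood of that spectrum. The $s_j$ are bounded on this support, because $\lambda_n\le e^{s_j}\le\lambda_1$. The factor $p_j\chi_j$ does not depend on $s$. Integrating by parts in $s_j$ and summing over $j$ gives
$$\int G\Delta\;\mathbb E\sum_jp_j\chi_jh_j\,d\theta=-\sum_i\int(\partial_{\theta_i}G)\,\Delta B_i\,d\theta .$$
As $G$ is arbitrary, continuity yields the pointwise identity
$$
\mathbb E\sum_jp_j\chi_jh_j=\sum_iB_i\,\partial_{\theta_i}\ln\Delta+\sum_i\partial_{\theta_i}B_i. \tag{11}
$$

**Step 3: the main term.** For $i\le(n+1)/2$,
$$\partial_{\theta_i}\ln\Delta=\sum_{k\ne i}\frac1{\sinh d_{ik}}=\sum_{l=i}^{n-i}\frac1{\sinh cl}.$$
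The other half of the spectrum is the mirror image, with the opposite sign. The first sum on the right of (11) is therefore at most
$$
\frac L4\cdot2\sum_{l\ge1}\frac l{\sinh cl}\le\frac L{2c^2}\int_0^\infty\frac{x\,dx}{\sinh x}=\frac{\pi^2n}{8c}. \tag{12}
$$

**Step 4: local polynomial approximation.** Put $N=\lceil100\ln n\rceil$. Split $[-L/2,L/2]$ into equal cells of length between $\frac12$ and $1$, and split each cell into $4N^2$ equal blocks. On a cell $Q$ with center $x_Q$, put $\Phi=\Psi-x_Q$, and let $\|\cdot\|_Q$ be the supremum norm.

The vector $f_x$ is analytic in $x$ and bounded for $|\operatorname{Im}x|\le1$. By Chebyshev truncation, both $\Phi$ and $\Xi(x)=(\Pi_x,x\Pi_x)$ are within $Cn2^{-N}\le n^{-60}$ of polynomials of degree $N$, in the $C^2(Q)$ norm.

For a scalar polynomial $q$ of degree at most $N$, Markov's inequality gives $\|q'\|_Q\le2N^2\|q\|_Q/|Q|$. It follows that
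$$\text{on some block, } q \text{ has constant sign and } |q|\ge\tfrac12\|q\|_Q. \tag{13}$$

Let $\mathcal G$ be the event that all $u_i\le CN$ and that, for every subinterval $I$ of every cell,
$$\Big|\sum_{\theta_i\in I}u_i-\frac{|I|}{2c}\Big|\le C\sqrt{N/c}. \tag{14}$$
Bernstein's inequality and a union bound give $\mathbb P(\mathcal G^c)\le n^{-100}$. On $\mathcal G$, every block has total weight of order $1/(cN^2)$, because $N^5c\to0$. So (13) and Markov's inequality give, on $\mathcal G$ and up to additive errors $n^{-50}$,
$$
\|\Phi\|_Q\le CcN^2\sum_{\theta_i\in Q}u_i|\Phi(\theta_i)|,\qquad\|\Phi'\|_Q+\|\Phi''\|_Q\le CN^4\|\Phi\|_Q. \tag{15}
$$

**Step 5: the derivative term.** By (10),
$$
\partial_{\theta_i}B_i=\mathbb E[u_i\Psi'(\theta_i)]+\mathbb E\big[u_i^2\,\mathcal D_{\theta_i}\Xi'(\theta_i)\big]. \tag{16}
$$

For the first term, summation by parts and (14) give, on $\mathcal G$,
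$$
\Big|\sum_{\theta_i\in Q}u_i\Psi'(\theta_i)-\frac1{2c}\int_Q\Psi'\Big|\le C\sqrt{N/c}\,\big(\|\Phi'\|_Q+\|\Phi''\|_Q\big). \tag{17}
$$
The terms $\frac1{2c}\int_Q\Psi'$ telescope over the cells, and their sum is at most $L/(2c)=n/2$.

For the second term, let $U_b$ be the total weight of block $b$, and let $\nu_b=U_b^{-1}\sum_{\theta_l\in b}u_l\delta_{\theta_l}$. Condition on all the $\nu_b$. The $U_b$ remain independent $\mathrm{Gamma}(k_b)$ variables, where $k_b\asymp1/(cN^2)$ is half the number of modes in the block.

Let $\theta_i\in Q$. By (13), every polynomial of degree at most $N$ satisfies $|q'(\theta_i)|\le CN^2\max_{b\subset Q}|\nu_b(q)|$. By Hahn–Banach, there are numbers $D_b$, depending on $i$ and the $\nu_b$ but not on the $U_b$, such that
$$q'(\theta_i)=\sum_{b\subset Q}D_b\,\nu_b(q)\quad\text{for all such }q,\qquad\sum_b|D_b|\le CN^2 .$$
The same formula holds for $\Xi$, with error at most $n^{-50}$. Moreover, $\nu_b(\Xi)=\partial_{U_b}(H,H_1)$.

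By (10), we may thus replace $\mathcal D_{\theta_i}\Xi'(\theta_i)$ by $\sum_bD_b\,\partial_{U_b}\Phi(\theta_i)$ in (16). The total error over all $i$ is $o(1)$. Integrating by parts against the Gamma density gives
$$
\mathbb E[u_i^2\,\partial_{U_b}\Phi(\theta_i)\mid\nu]=\mathbb E[u_i^2\,\Phi(\theta_i)S_{ib}\mid\nu],\qquad S_{ib}=1-\frac{k_b-1+2\cdot\mathbf 1_{\theta_i\in b}}{U_b}.
$$
On $\mathcal G$ we have $|S_{ib}|\le CN^{5/2}\sqrt c$ and $\sum_{\theta_i\in Q}u_i^2\le CN/c$. The contribution of the cell on $\mathcal G$ is therefore at most $CN^6c^{-1/2}\,\mathbb E[\|\Phi\|_Q\mathbf 1_{\mathcal G}]$. By (15), the same bound covers (17).

The variables $u_i\Psi'(\theta_i)$, $c^{-1}\int_Q\Psi'$ and $u_i^2\Phi(\theta_i)S_{ib}$ have $L^2$ norm at most $n^5$. So $\mathcal G^c$ contributes $o(1)$ in total. Using (15) again,
$$\sum_i\partial_{\theta_i}B_i\le\frac n2+CN^8\sqrt c\;\mathbb E\sum_iu_i|\Phi(\theta_i)|+o(1).$$

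By (2), $u_i\Phi(\theta_i)=\sum_jp_jm_{ij}(\chi_j\bar\theta_j-x_Q)$. Also $\sum_im_{ij}|\bar\theta_j-\theta_i|\le\ell_j$. Hence, by (9),
$$\mathbb E\sum_iu_i|\Phi(\theta_i)|\le\mathbb E\sum_jp_j\big(\ell_j+1+L(1-\chi_j)\big)\le\frac n2\Lambda+Cn .$$

By (4) and (9), the left side of (11) is at least $n\Lambda/4-CL$. Together with (12), this gives
$$(1-CN^8\sqrt c)\,\Lambda\le\frac{\pi^2}{2c}+C.$$
Since $N^8\sqrt c\to0$, the upper bound follows. ∎

### Proof of Theorem 1: lower bound

We show that $\zeta_j$ is concentrated in frequency, as in [14]. The disorder is controlled by matrix concentration, in the spirit of [15]. For a random set of axes, call $\frac2n\mathbb E\sum_{j\text{ in the set}}p_j$ its weight.

**Step 1: a window of positive weight.** Expand $\operatorname{tr}P^{l+1}$ using (1). Terms with a repeated index contribute a relative $O(c)$, and the others form a Riemann sum. The Fourier transform of $\operatorname{sech}(x/2)$ is $2\pi\operatorname{sech}\pi k$. Hence, for each $l\ge0$,
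$$\frac2n\,\mathbb E\sum_jp_j(cp_j)^l\to\int(\pi\operatorname{sech}\pi k)^l\operatorname{sech}\pi k\,dk .$$
By the method of moments, the axes with $p_j\in[1/c,3/c]$ have weight tending to a constant $a_0>0$. We consider only these axes.

**Step 2: the mean operator.** Pass unitarily to the variable $x=-\ln t$. Then $f_\theta$ is the translate by $\theta$ of $f(x)=\sqrt2e^{-x/2}\exp(-e^{-x})$. Its unitary Fourier transform satisfies $|\hat f(k)|^2=\operatorname{sech}\pi k$. So $H_0=\frac1{2c}\int_{\mathbb R}\Pi_\theta\,d\theta$ is the Fourier multiplier $e(k)=(\pi/c)\operatorname{sech}\pi k$. Write
$$
H=H_0-H_{\rm out}+H_{\rm err}+Y,\quad H_{\rm out}=\frac1{2c}\int_{|\theta|>L/2}\Pi_\theta\,d\theta,\quad Y=\sum_i(u_i-\tfrac12)\Pi_{\theta_i}.
$$
Here $H_{\rm err}$ is a Riemann-sum error. For a real unit vector $\zeta$, Young's inequality gives
$$|\langle\zeta,H_{\rm err}\zeta\rangle|\le\tfrac12\int\big|\partial_\theta\langle\zeta,f_\theta\rangle^2\big|\,d\theta\le\|f\|_1\|f'\|_1 .$$
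Thus $\|H_{\rm err}\|\le C$.

**Step 3: the disorder.** Let $E$ be an integer in $[1/c-1,3/c+1]$. Put $\eta=C_1\ln^2n$ and $\Gamma=(|H_0-E|+\eta)^{-1}$. Substituting $v=\operatorname{sech}\pi k$ gives
$$
\kappa:=\langle f_\theta,\Gamma f_\theta\rangle=\frac2\pi\int_0^1\frac{dv}{\sqrt{1-v^2}\,(|\pi v/c-E|+\eta)}\le Cc\ln n .
$$
The operators $X_i=\Gamma^{1/2}\Pi_{\theta_i}\Gamma^{1/2}$ have rank one and norm $\kappa$, and they act on a common $n$-dimensional space. They satisfy
$$\Big\|\sum_i X_i^2\Big\|\le\frac{2\kappa\|\mathbb EH\|}{\eta}\le \frac{C\ln n}{\eta}.$$

We use [16, Theorem 6.2]. It states that if independent, centered, self-adjoint $n\times n$ matrices satisfy $\mathbb EY_i^l\preceq\frac{l!}2\kappa^{l-2}X_i^2$ for all $l\ge2$, then
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum Y_i\big)\ge t\Big)\le n\exp\Big(\dfrac{-t^2/2}{\|\sum X_i^2\|+\kappa t}\Big).$$
The hypothesis holds for $Y_i=\pm(u_i-\frac12)X_i$, because $\mathbb E|u_i-\frac12|^l\le l!/2$. Choose $C_1$ large. With probability $1-O(n^{-5})$, we then have $\|\Gamma^{1/2}Y\Gamma^{1/2}\|\le\frac12$ for all these $E$. The exceptional event has weight $o(1)$, and we discard it.

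**Step 4: frequency concentration.** Let $E$ be the integer nearest to $p_j$, and set
$$q_j=\langle\zeta_j,\Gamma^{-1}\zeta_j\rangle,\qquad b_j=\|\Gamma^{1/2}H_{\rm out}\zeta_j\|.$$
Pair the equation $H\zeta_j=p_j\zeta_j$ with $\operatorname{sgn}(H_0-E)\zeta_j$. This gives $q_j\le\eta+C+b_j\sqrt{q_j}+q_j/2$, and so $q_j\le C(\eta+b_j^2)$.

Put $d(\theta)=|\theta|-L/2$. By Cauchy–Schwarz,
$$b_j^2\le\frac{C\ln n}c\int_{d>0}e^{d/2}\langle f_\theta,\zeta_j\rangle^2\,d\theta .$$
For $d>0$ we also have
$$\mathbb E\sum_jp_j\langle f_\theta,\zeta_j\rangle^2=\frac12\sum_i\operatorname{sech}^2\frac{\theta-\theta_i}2\le \frac{Ce^{-d}}{c}.$$
The weighted mean of $b_j^2$ is therefore at most $C\ln n/(nc^2)$.

Let $\ell_*=\min\{L,1/c\}/\ln^2n$, which tends to infinity. By Markov's inequality, the axes with $cq_j\le C/\ell_*$ have weight at least $a_0/2$.

For such an axis, at least $99\%$ of $|\hat\zeta_j|^2$ lies in $\Sigma=\{k:|e(k)-E|\le100q_j\}$. Since $cE$ stays away from $0$ and $\pi$, we have $|\Sigma|\le C/\ell_*$. Every interval $I$ satisfies
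$$\|\mathbf 1_I\zeta_j\|\le\tfrac1{10}+\big(|I||\Sigma|/2\pi\big)^{1/2}.$$
This is at most $\frac12$ when $|I|$ is a small constant times $\ell_*$. Hence $\tau_j\ge\ell_*/C$. Lemma 1 now gives $\Lambda\ge\ell_*/C-C$, which proves the bound. ∎

### Proof of Lemma 3

Put $x_i=\theta_i/L$, $\mu=\frac1n\sum\delta_{x_i}$ and $\beta=\pi^2n/(4c)$. The density of $x$ is $e^{-\mathcal H}/Z'$, where
$$
\mathcal H=\sum_{i<k}w(d_{ik})-2\beta\int\varphi\,d\mu,\qquad w(d)=-\ln\tanh\frac{|d|}2=2\sum_{l\text{ odd}}\frac{e^{-l|d|}}l .
$$
Note that $\int w=\pi^2/2$.

Let $w_c$ be the part of the series with $l\le1/c$. Then $w_c\le w$ and $w_c(0)=O(\ln(1/c))$. The kernel $\frac{2L}{\pi^2}w_c(Lx)$ is an approximate identity whose Fourier transform lies in $[0,1]$. Let $\langle\cdot,\cdot\rangle_c$ be the associated positive bilinear form. Since $\rho$ is uniformly continuous, we have, uniformly in $x$,
$$
\frac{\mathcal H}\beta\ge\|\mu\|_c^2-2\int\varphi\,d\mu-o(1)=\|\mu-\rho\|_c^2+2\int\varphi_-\,d\mu-\int\rho^2-o(1).
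$$
Jensen's inequality with the trial law $\rho^{\otimes n}$ gives $\ln Z'\ge\beta\int\rho^2-O(n)$.

Set $J=\|\mu-\rho\|_c^2+\int\varphi_-\,d\mu$. The function $\varphi_-$ grows linearly at infinity, and $n=o(\beta)$. So the two bounds give
$$\mathbb Ee^{\beta J}\le e^{o(\beta)}\Big(\int e^{-\pi^2\varphi_-(x)/(4c)}dx\Big)^n=e^{o(\beta)}.$$
By Jensen's inequality, $\mathbb EJ\to0$.

Write $F=F_0+F_1$, with $F_0$ continuous and compactly supported and $|F_1|\le C\varphi_-$. Then $\int F_0\,d(\mu-\rho)=\langle F_0,\mu-\rho\rangle_c+o(1)$. Therefore
$$\Big|\int F\,d(\mu-\rho)\Big|\le\|F_0\|_2\sqrt J+CJ+o(1),$$
and the right side tends to zero in $L^1$. ∎

### Proof of Theorem 2

By Lemma 2, the density of $s$ given $p$ is proportional to $\exp(-\sum_iV(\theta_i))$. Its logarithmic derivative in $s_j$ is $-\overline{V'}_j$.

Let $X$ be locally Lipschitz and nondecreasing in $s_j$, with $|X|\le C(1+\sum|\theta_i|)$. Then
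$$\mathbb E[\partial_{s_j}X\mid p]=\mathbb E\big[X\,\overline{V'}_j\mid p\big]. \tag{18}$$
The boundary terms vanish because $V$ grows linearly at infinity and $\sum_i\theta_i-s_j$ does not depend on $s_j$.

For $1\le l<n$, let $M_l=\sum_{i\le l}m_{ij}$. The spectrum of $K$ is simple for every $s$. So we may apply (3) locally, with $F=1$ near the top $l$ values $\theta_i$ and $F=0$ near the others. This gives
$$\partial_{s_j}M_l=\sum_{i\le l<i'}m_{ij}m_{i'j}\coth\frac{d_{ii'}}2\ge M_l(1-M_l).$$
Thus $z_l=\ln\frac{M_l}{1-M_l}$ increases at rate at least one wherever it is finite. Applying (18) to $z_l$ truncated to $[-t,t]$ yields
$$\mathbb P(|z_l|<t)\le t\xi/n .$$

Take $t=\delta k/\xi$, and consider the cuts $l=k,2k,\dots$ below $n$. There are fewer than $n/k$ of them. With probability at least $1-\delta$, each cut has $M_l\le e^{-t}$ or $M_l\ge1-e^{-t}$. Since $M_l$ increases from $M_0=0$ to $M_n=1$, one block between consecutive cuts carries mass at least $1-2e^{-t}$. ∎

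### Proof of Theorem 3

Apply (18) with $X=\bar\theta_j$. It gives $\mathbb E[h_j\mid p]=\mathbb E[\bar\theta_j\overline{V'}_j\mid p]$. We also have the algebraic identity
$$
\bar\theta_j\overline{V'}_j=\sum_im_{ij}\theta_iV'(\theta_i)-\frac12\sum_{i,k}m_{ij}m_{kj}\,d_{ik}\big(V'(\theta_i)-V'(\theta_k)\big).
$$
Multiply by $p_j$, sum over $j$, and use (2). Since $u_i$ has mean $\frac12$ and is independent of $\theta$, the left side of (6) equals $\frac1n\mathbb E\sum_i\theta_iV'(\theta_i)$.

Integration by parts in (5) along the vector field $\sum_i\theta_i\partial_{\theta_i}$ gives
$$\mathbb E\sum_i\theta_iV'(\theta_i)=n+\mathbb E\sum_{i<k}\frac{d_{ik}}{\sinh d_{ik}}=nR .$$
This proves (6).

Convexity of $V$ gives $0\le d_{ik}(V'(\theta_i)-V'(\theta_k))\le2|d_{ik}|\xi/n$. Together with (4), this proves (7).

Finally, apply Lemma 3 with $F(x)=x\varphi'(x)$:
$$cR\to-\frac{\pi^2}2\int x\varphi'\rho\,dx=\frac{\pi^2}4\int\rho^2 .$$
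By (2) and Lemma 3, we also have $\Lambda\le\frac2n\mathbb E\sum_i|\theta_i|=O(nc)$. Since $\xi/n=\pi^2A/(2nc^2)$, both asymptotic statements follow from (7). ∎

### Proof of Theorem 4

Here $G(\theta)\propto(\det K)^be^{-\operatorname{tr}K}$. Exchanging $K$ and $P$ in (8) gives $\det K=\Delta(p)^2\prod_je^{s_j}$. Also $\operatorname{tr}K=\sum_je^{s_j}$. By Lemma 2(b), the density of $(\ln p,s)$ is proportional to
$$\Delta(p)^{2b}\prod_jp_j^{1/2}e^{-p_j}\;\prod_j\exp(bs_j-e^{s_j}).$$
Changing variables to $p_j$ and $e^{s_j}=\psi_j^\top K\psi_j$ proves both claims. ∎
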